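\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{The Exact Scale-Free Fairness--Stability Trade-off\\ in Many-to-One Matching with Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider many-to-one markets with additive values and transferable payments in which every positive value of a worker is at least $\delta$ times that worker's highest value. Without capacities, Qin showed that the best core factor compatible with $\beta$-EF1, over markets of all sizes, is $\delta$ for every $\beta\in(0,1]$. We prove that with firm-specific hiring capacities it is exactly $\delta/(1+\beta\delta)$. The upper bound comes from an explicit market in which fairness forces unemployment. The lower bound comes from a wage auction over capacity slots, which runs in polynomial time for fixed $\beta,\delta>0$. Exceeding this factor by a constant is NP-hard, even in markets that admit an EF1 matching in the exact core. For $m$ firms and capacities at most $r$, our bounds differ by at most $1/\min\{m,r\}$. They coincide for two firms, for $\delta=0$, and for $\delta\ge1/(2-\beta)$. When workers may remain unmatched, as the capacity model allows, exact EFX has the same scale-free rate as EF1.
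\end{abstract}

\section{Introduction}

\subsection{Research question: when fairness leaves workers unemployed}
A planner who divides workers fairly among firms may have to give up the matching that supports the core. Qin~\cite{Qin} measures the loss by the largest $\alpha$ for which wages, paid from each employer's own output, give every coalition an $\alpha$ fraction of its value. The key parameter is the positive-edge quality $\delta$, the smallest ratio between a positive value of a worker and that worker's highest value. Without capacities, the best factor that can be guaranteed in markets of all sizes, called the \emph{scale-free rate}, is $\delta$. It does not change when envy-freeness up to one worker (EF1) is relaxed to its multiplicative approximation $\beta$-EF1.

The same paper treats firms with hiring capacities. For $m$ firms with capacities at most $r$, it guarantees EF1 with core factor $1/(1+\min\{r,m-1\})$, which vanishes as $m$ and $r$ grow. It recovers the factor $\delta$ under the condition that its algorithm employs every positively valued worker. It gives no upper bound specific to capacities. We ask:
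\begin{enumerate}[label=(\roman*)]
\item Can the employment condition be removed?
\item If not, what is the correct rate, and does weaker fairness now buy stability?
\item Can an efficient algorithm do better on markets where fairness and stability do not conflict?
\end{enumerate}

\subsection{A common principle: two claims on a firm's output}
Suppose a firm fills a position with a worker whom another firm values $1/\delta$ times as much. Competition can push the wage to $\alpha/\delta$ per unit of output. Without capacities this is essentially the only cost, and it gives the rate $\delta$.

With capacities, the firm may also value an unemployed worker, who earns nothing. The firm must keep enough profit not to switch to that worker. If the substitute is worth slightly less than a $\beta$ fraction of the incumbent, $\beta$-EF1 can forbid the planner from making the switch. The firm then needs a profit of almost $\alpha\beta$ per unit of output. Both claims can be met only if
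\begin{equation}\label{eq:budget}
\frac{\alpha}{\delta}+\alpha\beta\le1 .
\end{equation}
We show that this inequality describes the worst case exactly.

\subsection{Main results and contributions}
Throughout, values are additive, capacities may differ across firms, and $\beta\in(0,1]$.

\textbf{1. The exact scale-free frontier.}
The scale-free rate under $\beta$-EF1 is $\delta/(1+\beta\delta)$ (Theorem~\ref{thm:scale}). The employment condition in~\cite{Qin} therefore cannot be removed. At $\delta=\beta=1$, capacities lower the rate from $1$ to $1/2$. For $\delta>0$ the rate is strictly decreasing in $\beta$, so every relaxation of fairness buys stability.

\textbf{2. Finite markets.}
With $k=\min\{m,r\}$, no guarantee can exceed
\[
\frac{1+(k-1)\delta}{k+(k-1)\beta\delta}.
\]
We attain this value for two firms, for $\delta\ge1/(2-\beta)$, and for $\delta=0$, and we always come within $1/k$ of it (Theorem~\ref{thm:finite}). In particular, the optimal EF1 guarantee with no assumption on $\delta$ is $1/\min\{m,r\}$. This improves the factor $1/(r+1)$ of~\cite{Qin} when $r<m$.

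\textbf{3. A matching computational barrier.}
For fixed rational $\beta,\delta>0$, the rate $\delta/(1+\beta\delta)$ is attained in polynomial time. Exceeding it by a constant is NP-hard even when an EF1 matching supports the exact core. Without capacities, the same hardness holds at the factor $\delta$ (Theorem~\ref{thm:hard}).

\textbf{4. Stronger fairness and equal capacities.}
Exact EFX, with unmatched workers allowed, has rate $\delta/(1+\delta)$, the same as EF1 (Theorem~\ref{thm:efx}). If all capacities equal $r\ge2$ and $\delta>0$, EF1 admits a strictly larger guarantee, which tends to $\delta(1-e^{-1/\delta})$ as $r$ grows (Proposition~\ref{prop:equal}).

\subsection{Relation to the literature}

\paragraph{Fairness and the approximate core.}
The model and the frontier question are from Qin~\cite{Qin}, who builds on the assignment game~\cite{SS}. Our upper-bound market adds capacities and reserve workers to the symmetric example in~\cite{Qin}. Fernandez Abad, Klumper, and Sch\"afer~\cite{FKS} study a different trade-off, between approximate pairwise stability and welfare.

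\paragraph{Fair division with constraints.}
EF1 with respect to feasible subsets, and its attainment by round robin under capacities, appear in Dror, Feldman, and Segal-Halevi~\cite{DFS}. The parameter $\delta$ is the range parameter of Barman, Kar, and Pathak~\cite{BKP}. Our EFX matching comes from the minimal-envied-set procedure of Chaudhury et al.~\cite{CKMS}, in the constrained form of Barman et al.~\cite{BKSS}. There we add only the supporting wages and the proof that their factor is optimal.

\paragraph{Efficiency trade-offs and hardness.}
Feldman, Mauras, and Ponitka~\cite{FMP} obtain the tight factor $1/(1+\beta)$ for Nash welfare under partial $\beta$-EFX allocations without capacities. Our formula has the same value at $\delta=1$, but the objective and the method differ. Lam, Li, and Sun~\cite{LLS} measure the welfare cost of capacities themselves, whereas our benchmark already respects them. Enforcing independent sets through EF1 is an idea from hardness proofs for fair welfare maximization~\cite{BGJKN,BLLST}.

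\paragraph{Salary adjustment.}
Our auction is a deferred-acceptance process~\cite{GS} with salaries~\cite{CK,KC}, run on individual slots as in~\cite{KS}. The new ingredients are the order of the offers and the capped score used to compare them. Together they yield fairness and the core bound from a single run.

\section{Model, stability, and fairness benchmarks}\label{sec:model}

There is a set $F$ of $m\ge2$ firms and a set $W$ of $n\ge1$ workers. Firm $i$ has an integer capacity $r_i\ge1$ and values $a_{ij}\ge0$. Put $M_j=\max_i a_{ij}$. Workers with $M_j=0$ play no role, and we assume there are none. The positive-edge quality is
\[
\delta(A)=\min\{a_{ij}/M_j:\ a_{ij}>0\}.
\]
For $T\subseteq W$, write
\[
V_i(T)=\sum_{j\in T}a_{ij},\qquad
\widehat V_i(T)=\max\{V_i(S):\ S\subseteq T,\ |S|\le r_i\}.
\]
A \emph{matching} $X$ consists of disjoint sets $X_i\subseteq W$ with $|X_i|\le r_i$. Workers may be unmatched. Its welfare is $\SW(X)=\sum_iV_i(X_i)$. Let $v(I,T)$ be the largest welfare of a matching between firms in $I$ and workers in $T$, and let $\OPT=v(F,W)$.

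Profits $x\ge0$ and wages $y\ge0$ are \emph{locally financed} if $x_i+y(X_i)=V_i(X_i)$ for every firm and $y_j=0$ for every unmatched worker. In~\cite{Qin}, unmatched workers belong to a dummy employer with no output. The payments support the \emph{$\alpha$-core} if
\[
x(I)+y(T)\ge\alpha\,v(I,T)\qquad\text{for all }I\subseteq F,\ T\subseteq W.
\]
The \emph{core factor} $\alpha(X)$ is the largest $\alpha$ supported by locally financed payments. It can be computed, together with the payments, by a polynomial-size linear program~\cite{Qin}.

\begin{definition}[$\beta$-EF1 and EFX with capacities]
A matching is \emph{$\beta$-EF1} if, for all firms $i\ne\ell$ with $X_\ell\ne\varnothing$, some $g\in X_\ell$ satisfies
\[
V_i(X_i)\ge\beta\,\widehat V_i(X_\ell\setminus\{g\}).
\]
It is \emph{EF1} if this holds with $\beta=1$. It is \emph{EFX} if the inequality holds with $\beta=1$ for every $g\in X_\ell$.
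\end{definition}

Our EF1 is the capacity EF1 of~\cite{Qin}. The next two facts are also from that paper.

\begin{lemma}[Single-firm test and welfare bound]\label{lem:test}
Locally financed payments support the $\alpha$-core if and only if
\begin{equation}\label{eq:test}
x_i\ge\sum_{j\in T}(\alpha a_{ij}-y_j)\qquad\text{for all $i$ and all $T\subseteq W$ with }|T|\le r_i.
\end{equation}
Moreover, $\alpha(X)\le\SW(X)/\OPT\le1$.
\end{lemma}
\begin{proof}
The constraints for $I=\{i\}$ give~\eqref{eq:test}. Conversely, sum~\eqref{eq:test} over the bundles of a matching that attains $v(I,T)$, and use $y\ge0$. The welfare bound is the constraint for $(F,W)$, since $x(F)+y(W)=\SW(X)$.
\end{proof}

For $\delta\in[0,1]$, define the finite and scale-free frontiers
\[
K_{m,r}(\beta,\delta)=\inf\ \max_{X:\ \beta\text{-EF1}}\alpha(X),
\qquad
K(\beta,\delta)=\inf_{m\ge2,\ r\ge1}K_{m,r}(\beta,\delta).
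\]
The first infimum ranges over markets with $m$ firms, all capacities at most $r$, and $\delta(A)\ge\delta$. We write
\[
k=\min\{r,m\},\qquad q=\min\{r,m-1\}.
\]

\section{The obstruction: a market where fairness forces unemployment}

\begin{proposition}[Reserve-worker market]\label{prop:upper}
For all $m\ge2$, $r\ge1$, $\beta\in(0,1]$, and $\delta\in[0,1]$,
\[
K_{m,r}(\beta,\delta)\le U:=\frac{1+(k-1)\delta}{k+(k-1)\beta\delta}.
\]
\end{proposition}
\begin{proof}
Let $\delta>0$ and fix $0<b<\beta\delta$. There is one large firm of capacity $k$, and there are $k-1$ small firms of capacity one. The other $m-k$ firms have capacity one and value nobody. The workers and values are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& each of $k$ contested workers & each of $k-1$ reserve workers\\
\midrule
large firm & $1$ & $0$\\
each small firm & $\delta$ & $b$\\
\bottomrule
\end{tabular}
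\end{center}
Then $\delta(A)\ge\delta$. Giving the contested workers to the large firm and the reserves to the small firms shows that $\OPT=k+(k-1)b$.

Suppose the large firm holds at least two contested workers. At most $k-2$ remain, so some small firm has none and its output is at most $b$. After any single removal, the large firm still holds a worker whom this small firm values at $\delta$. Since $b<\beta\delta$, the matching is not $\beta$-EF1.

Hence in every $\beta$-EF1 matching the large firm produces at most $1$ and each small firm at most $\delta$. By Lemma~\ref{lem:test},
\[
\alpha(X)\le\frac{\SW(X)}{\OPT}\le\frac{1+(k-1)\delta}{k+(k-1)b}.
\]
Let $b\uparrow\beta\delta$. The case $\delta=0$ follows by letting $\delta\downarrow0$, because $K_{m,r}$ is nondecreasing in $\delta$.
\end{proof}

\begin{remark}[Full employment is feasible]
The optimal matching of this market employs everyone at a highest-value firm. Yet $U<\delta$ when $\delta>0$ and $k$ is large. So the employment condition in~\cite{Qin}, which concerns the algorithm's output, cannot be replaced by the existence of an efficient matching with full employment.
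\end{remark}

\section{Global construction: a wage auction over capacity slots}\label{sec:auction}

To reach~\eqref{eq:budget}, firms must replace expensive workers by cheaper ones whenever the loss in value is at most a factor $\beta$. The displaced workers must then be placed elsewhere without creating too much envy. The following auction does both.

Fix $0<\delta\le\delta(A)$, a score cap $\gamma\in(0,1]$, and a step $\eta>0$. Put
\[
\varphi=\delta(1-\beta\gamma).
\]
We call $\varphi M_j$ the \emph{standard wage} of worker $j$. The worker's wage grid is
\[
Y_j=\{0,\eta M_j,2\eta M_j,\ldots\}\cup\{\varphi M_j\}.
\]
Firm $i$ is divided into \emph{slots} $(i,1),\ldots,(i,r_i)$, and $t$ is the \emph{index} of slot $(i,t)$. An \emph{offer} of worker $j$ is a triple $(i,t,w)$ such that $(i,t)$ is a slot, $a_{ij}>0$, $w\in Y_j$, and $w\le a_{ij}$. Its \emph{key} and its \emph{score} are
\begin{equation}\label{eq:key}
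\bigl(\min\{w,\varphi M_j\},\ -t,\ w\bigr)
\qquad\text{and}\qquad
s_{ij}(w)=\min\{\gamma a_{ij},\ a_{ij}-w\}.
\end{equation}

Each worker makes offers in lexicographically decreasing order of key, with ties broken arbitrarily. Thus a worker first bids down to the standard wage at all slots of index $1$, then does the same at index $2$, and so on. The worker goes below the standard wage only after trying every slot. Slots compare offers by profit, capped at a $\gamma$ fraction of value. The cap limits how much value a firm gives up for a lower wage.

\begin{algorithm}[ht]
\caption{Slot auction}\label{alg:auction}
\begin{algorithmic}[1]
\State Start with all slots empty
\While{some worker $j$ is in no slot and has an untried offer}
\State Worker $j$ makes its next offer $(i,t,w)$
\If{slot $(i,t)$ is empty or holds an offer of score less than $s_{ij}(w)$}
\State The slot releases its occupant, if any, and holds $j$ at wage $w$
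\EndIf
\EndWhile
\State Let $X_i$ be the occupants of firm $i$'s slots, paid the wages in their offers
\end{algorithmic}
\end{algorithm}

No offer is made twice, so there are at most $nmr(2+1/\eta)$ iterations. At termination, let $B_{it}$ be firm $i$'s value for the occupant of $(i,t)$, and let $\pi_{it}\ge0$ be that value minus the wage. Both are zero for an empty slot. The slot's score and the firm's profit are
\[
\sigma_{it}=\min\{\gamma B_{it},\pi_{it}\},\qquad x_i=\sum_{t=1}^{r_i}\pi_{it}.
\]
With zero wages for unmatched workers, these payments are locally financed.

\begin{lemma}[Tried offers]\label{lem:tried}
Let $(i,t,w)$ be an offer of worker $j$. If $j$ ends unmatched, or if this offer has a strictly larger key than $j$'s final offer, then $\sigma_{it}\ge s_{ij}(w)$.
\end{lemma}
\begin{proof}
In both cases the offer was made. Immediately afterwards the slot's score was at least $s_{ij}(w)$, and a slot's score never falls.
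\end{proof}

\begin{lemma}[Fairness]\label{lem:fair}
The output of Algorithm~\ref{alg:auction} is $\beta$-EF1.
\end{lemma}
\begin{proof}
Let $t\le r_i$, and let $j$ occupy a slot of index greater than $t$ at any firm. We claim that $B_{it}\ge\beta a_{ij}$. We may assume $a_{ij}>0$. Then $\delta M_j\le a_{ij}$, so
\[
\varphi M_j\le(1-\beta\gamma)a_{ij}.
\]
Thus $(i,t,\varphi M_j)$ is an offer of $j$, and its score is at least $\beta\gamma a_{ij}$. The first coordinate of its key is the largest possible. Its second coordinate exceeds that of $j$'s final offer. Lemma~\ref{lem:tried} gives $\gamma B_{it}\ge\sigma_{it}\ge\beta\gamma a_{ij}$, which proves the claim.

Now let $X_\ell\ne\varnothing$, and let $g$ be its worker of smallest index. Take any $T\subseteq X_\ell\setminus\{g\}$ with $|T|\le r_i$, and list it as $j_1,j_2,\ldots$ in increasing order of index. Worker $j_t$ has index at least $t+1$. Therefore
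\[
V_i(X_i)\ge\sum_{t=1}^{|T|}B_{it}\ge\beta V_i(T).\qedhere
\]
\end{proof}

For stability, we charge each possible deviation of a firm to the profits of its slots.

\begin{lemma}[Stability]\label{lem:stable}
Suppose $\alpha>0$ satisfies
\begin{equation}\label{eq:cond}
\text{(a) }\ \alpha\le\gamma,\qquad
\text{(b) }\ q(\alpha-\varphi)\le\gamma,\qquad
\text{(c) }\ (k-1)(\alpha-\varphi)\le1-\alpha.
\end{equation}
Then the output of Algorithm~\ref{alg:auction} has $\alpha(X)\ge\alpha-\eta/\delta$.
\end{lemma}
\begin{proof}
Let $\bar y_j$ be the smallest element of $Y_j$ greater than $y_j$, so that $\bar y_j\le y_j+\eta M_j$. Fix a firm $i$ and define the gap $g_j=\alpha a_{ij}-\bar y_j$. We will show that
\begin{equation}\label{eq:goal}
\sum_{j\in T}g_j\le x_i\qquad\text{whenever }|T|\le r_i.
\end{equation}
This suffices. If $a_{ij}>0$, then $M_j\le a_{ij}/\delta$, and so $(\alpha-\eta/\delta)a_{ij}-y_j\le g_j$. Workers with $a_{ij}=0$ contribute nothing positive to~\eqref{eq:test}.

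We may assume $g_j>0$ for all $j\in T$. Then $\bar y_j<a_{ij}$, so $(i,t,\bar y_j)$ is an offer of $j$ for every $t\le r_i$. For $t\le r_i$, let $Q_t$ be the set of workers in $T$ who occupy a slot of index $t$, at any firm, and earn at least their standard wage. Let $R$ be the rest of $T$.

\emph{Step 1: any slot of $i$ can cover any one worker in $R$.}
Let $j\in R$ and $t\le r_i$. There are three possibilities.
\begin{itemize}
\item Worker $j$ is unmatched.
\item Worker $j$ is matched with $y_j<\varphi M_j$. Then the key of $(i,t,\bar y_j)$ has a larger first coordinate than the key of $j$'s final offer.
\item Worker $j$ is matched with $y_j\ge\varphi M_j$ at an index above $r_i$. Then the first coordinates agree, and $(i,t,\bar y_j)$ has the larger second coordinate.
\end{itemize}
Lemma~\ref{lem:tried} applies in each case. With (a), it gives
\begin{equation}\label{eq:single}
g_j\le s_{ij}(\bar y_j)\le\sigma_{it}\le\pi_{it}.
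\end{equation}

\emph{Step 2: slot $(i,t)$ can cover all of $Q_t$.}
Let $j\in Q_t$. Since $\bar y_j\ge\varphi a_{ij}$, we have $g_j\le(\alpha-\varphi)a_{ij}$. In particular $\alpha>\varphi$. By (c),
\[
kg_j\le g_j+(k-1)(\alpha-\varphi)a_{ij}\le g_j+(1-\alpha)a_{ij}=a_{ij}-\bar y_j.
\]
The key of $(i,t,\bar y_j)$ agrees with the key of $j$'s final offer in the first two coordinates and is larger in the third. Hence $s_{ij}(\bar y_j)\le\sigma_{it}$. This means that $a_{ij}-\bar y_j\le\sigma_{it}\le\pi_{it}$ or that $\gamma a_{ij}\le\sigma_{it}$. In either case,
\[
g_j\le h:=\max\left\{\frac{\pi_{it}}{k},\ \frac{(\alpha-\varphi)\sigma_{it}}{\gamma}\right\}.
\]
Each firm has at most one slot of index $t$, and $|T|\le r$. So $|Q_t|\le k$. If $h=\pi_{it}/k$, we obtain
\begin{equation}\label{eq:group}
\sum_{j\in Q_t}g_j\le\pi_{it}.
\end{equation}
Otherwise $h=(\alpha-\varphi)\sigma_{it}/\gamma$, and there are two cases.
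\begin{itemize}
\item If $Q_t$ does not contain the occupant of $(i,t)$, then $|Q_t|\le q$. By (b), the sum is at most $\sigma_{it}\le\pi_{it}$.
\item If $Q_t$ contains the occupant, that worker's gap is at most $\pi_{it}-(1-\alpha)B_{it}$. There are at most $k-1$ other gaps, each at most $h\le(\alpha-\varphi)B_{it}$. By (c), the sum is at most $\pi_{it}$.
\end{itemize}
Thus~\eqref{eq:group} always holds.

\emph{Step 3: there are enough slots.}
Charge each nonempty $Q_t$ to slot $(i,t)$. The number of nonempty sets $Q_t$ plus $|R|$ is at most $|T|\le r_i$. So the workers in $R$ can be charged to distinct unused slots of $i$. Adding~\eqref{eq:single} and~\eqref{eq:group} proves~\eqref{eq:goal}.
\end{proof}

\section{Main result: the fairness--core frontier with capacities}

\begin{theorem}[Finite frontier]\label{thm:finite}
Let $m\ge2$, $r\ge1$, and $\beta\in(0,1]$. Then $K_{m,r}(\beta,0)=1/k$. For $\delta\in(0,1]$, put
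\[
U=\frac{1+(k-1)\delta}{k+(k-1)\beta\delta},\qquad
L=\frac{q\delta}{q-1+q\beta\delta}.
\]
Then
\[
\max\bigl\{1/k,\ \min\{U,L\}\bigr\}\le K_{m,r}(\beta,\delta)\le U.
\]
In particular, $K_{m,r}(\beta,\delta)=U$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $m=2$ or $r=1$;
\item $(2-\beta)\delta\ge1$;
\item $r\ge m$ and $(2-\beta)\delta\ge(m-2)/(m-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. For the lower bounds, suppose $\alpha$ and $\gamma$ satisfy~\eqref{eq:cond}. By Lemmas~\ref{lem:fair} and~\ref{lem:stable}, the most stable $\beta$-EF1 matching has core factor at least $\alpha-\eta/\delta$ for every $\eta>0$. Its core factor is therefore at least $\alpha$.

First run the auction with parameter $\delta(A)>0$ and $\gamma=1$, and take $\alpha=1/k$. Since $\varphi\ge0$ and $q\le k$, all three conditions hold. This gives the bound $1/k$ in every market and settles the case $\delta=0$.

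For $\delta>0$, take $\gamma=\alpha=\min\{U,L\}\le1$. Then
\[
\alpha-\varphi=\alpha(1+\beta\delta)-\delta.
\]
Condition (b) rearranges to $\alpha\le L$ and condition (c) to $\alpha\le U$. This proves the other lower bound.

Finally, direct calculation gives
\begin{equation}\label{eq:margins}
U(1+\beta\delta)-\delta=\frac{1-\delta+\beta\delta}{k+(k-1)\beta\delta},
\qquad
L(1+\beta\delta)-\delta=\frac{\delta}{q-1+q\beta\delta}.
\end{equation}
We have $U\le L$ exactly when $q\bigl(U(1+\beta\delta)-\delta\bigr)\le U$, that is, when
\[
q(1-\delta+\beta\delta)\le1+(k-1)\delta.
\]
In case (i), $q=1$ and the left side is at most $1$. In case (ii), the left side is at most $k\delta$. In case (iii), $q=k-1=m-1$, and the inequality rearranges to the stated hypothesis.
\end{proof}

\begin{theorem}[Exact scale-free frontier]\label{thm:scale}
For all $\beta\in(0,1]$ and $\delta\in[0,1]$,
\[
K(\beta,\delta)=\frac{\delta}{1+\beta\delta},
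\qquad\text{and}\qquad
0\le K_{m,r}(\beta,\delta)-K(\beta,\delta)\le\frac1k .
\]
For rational data and $0<\delta\le\delta(A)$, a $\beta$-EF1 matching with core factor at least $\delta/(1+\beta\delta)$ can be found in time polynomial in the input size, $1/\beta$, and $1/\delta$.
\end{theorem}
\begin{proof}
For $\delta=0$, use $K_{m,r}(\beta,0)=1/k$. Let $\delta>0$ and $\alpha_0=\delta/(1+\beta\delta)$. We have $\beta\le1-\delta+\beta\delta\le1$, and both denominators in~\eqref{eq:margins} are at most $2k$. Hence
\[
\alpha_0+\frac{\beta\delta}{4k}\le\min\{U,L\}\le U\le\alpha_0+\frac1k .
\]
Theorem~\ref{thm:finite} and the limit $k\to\infty$ give the first two statements.

For the algorithm, replace each $r_i$ by $\min\{r_i,n\}$, which changes neither fairness nor stability. Run Algorithm~\ref{alg:auction} with $\gamma=\min\{U,L\}$ and $\eta=\beta\delta^2/(4k)$. The output is $\beta$-EF1, and Lemma~\ref{lem:stable} gives $\alpha(X)\ge\alpha_0$. The number of offers is $O(nmrk/(\beta\delta^2))$, where $r\le n$.
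\end{proof}

\begin{remark}[Welfare]
Proposition~\ref{prop:upper} bounds the welfare ratio itself, and $\SW(X)/\OPT\ge\alpha(X)$ always holds. So for $\delta>0$, the utilitarian price of $\beta$-EF1 over capacitated markets with $\delta(A)\ge\delta$ is exactly $\beta+1/\delta$. Allowing firms to subsidize one another would therefore not raise the scale-free rate.
\end{remark}

\section{Computational limits: the same threshold when an exact solution exists}

A worst-case bound leaves open the possibility of doing better on favorable markets. The next theorem rules this out for efficient algorithms, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Tight inapproximability]\label{thm:hard}
Fix rational $\beta,\delta\in(0,1]$ and $\varepsilon>0$ with $\delta/(1+\beta\delta)+\varepsilon<1$. For capacitated markets with $\delta(A)\ge\delta$, it is NP-hard to distinguish the following cases:
\begin{enumerate}[label=(\roman*)]
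\item some EF1 matching has $\alpha(X)=1$;
\item every $\beta$-EF1 matching has $\alpha(X)\le\delta/(1+\beta\delta)+\varepsilon$.
\end{enumerate}
Without capacities, the same holds with $\delta+\varepsilon$ in (ii), provided that $\delta+\varepsilon<1$.
\end{theorem}
\begin{proof}
We reduce from graph $3$-colorability~\cite{GJS}. Let $G$ be the disjoint union of three copies of the input graph, and let $\nu$ be the number of vertices of $G$. If $G$ is $3$-colorable, rotating the colors across the three copies gives a $3$-coloring with classes of equal size. Put $N=\lceil8\nu/\varepsilon\rceil$. Form $H$ from $N$ copies of $G$, called blocks, by joining every two vertices in different blocks.

Choose a rational $b\in(0,\beta\delta)$ with $\delta/(1+b)\le\delta/(1+\beta\delta)+\varepsilon/2$. The market is as follows.
\begin{itemize}
\item Every vertex of $H$ is a worker.
\item There are $3N$ large firms. Each has capacity $N\nu$ and values every vertex at $1$.
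\item Every edge of $H$ is a small firm of capacity one that values its two endpoints at $\delta$.
\item The number of reserve workers exceeds the total capacity by one. Every small firm values every reserve at $b$.
\end{itemize}
All other values are zero. The market has polynomial size and $\delta(A)\ge\delta$.

Suppose $G$ is $3$-colorable. Partition $H$ into $3N$ independent sets of equal size and give one to each large firm. Give each small firm a reserve. Large firms envy nobody. A small firm values at most one worker in any other bundle. So the matching is EF1. Wages of $1$ for vertices and $0$ for reserves satisfy~\eqref{eq:test} with $\alpha=1$.

Suppose $G$ is not $3$-colorable. Let $X$ be $\beta$-EF1, with payments supporting $\alpha=\alpha(X)$. If a large firm held both endpoints of an edge, the small firm of that edge would have output at most $b<\beta\delta$, contrary to $\beta$-EF1. So the vertices held by a large firm form an independent set. They lie in one block, and the firm's output is at most $\nu$.

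Covering a block requires at least four large firms, so at most $3N/4$ blocks are covered. The set $D$ of vertices held by no large firm therefore has $|D|\ge N/4$.

Some reserve is unmatched, so~\eqref{eq:test} forces every small firm to keep a profit of at least $\alpha b$. A vertex in $D$ is either held by a small firm or unmatched. In both cases its wage is at most $\delta-\alpha b$, which is positive. Applying~\eqref{eq:test} to a large firm and $T=D$ gives
\[
\nu\ge|D|\,(\alpha-\delta+\alpha b).
\]
Thus $\alpha(1+b)\le\delta+4\nu/N\le\delta+\varepsilon/2$, which implies (ii).

For the last statement, delete the reserves and the capacities. If $G$ is $3$-colorable, leave the small firms empty. The resulting complete matching is EF1 and supports the exact core. Otherwise, a small firm that holds neither endpoint has output zero, so large firms again hold independent sets and $|D|\ge N/4$. The wages in $D$ are paid from the small firms' output, so $y(D)\le\delta|D|$. Hence $\nu\ge(\alpha-\delta)|D|$ and $\alpha\le\delta+\varepsilon$.
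\end{proof}

The factor $\alpha(X)$ is efficiently computable and is at most $1$. Theorems~\ref{thm:scale} and~\ref{thm:hard} therefore show that, unless $\mathrm P=\mathrm{NP}$, the best constant approximation ratio for the most stable $\beta$-EF1 matching is $\delta/(1+\beta\delta)$. Without capacities it is $\delta$, which the round algorithm of~\cite{Qin} attains.

\section{Extension I: exact EFX at the EF1 rate}

\begin{theorem}[EFX frontier with capacities]\label{thm:efx}
Let $\delta\in(0,1]$. Every capacitated market with $\delta(A)\ge\delta$ has an EFX matching, possibly with unmatched workers, such that $\alpha(X)\ge\delta/(1+\delta)$. No larger factor holds for all such markets.
\end{theorem}
\begin{proof}
EFX implies EF1, so optimality follows from Theorem~\ref{thm:scale}. For existence we recall the procedure of~\cite{CKMS,BKSS}. Start with the empty matching, and let $P$ denote the current set of unmatched workers. Say that firm $i$ envies a set $S$ if $\widehat V_i(S)>V_i(X_i)$.

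While some subset of $P$ is envied, choose an inclusion-minimal envied set $S\subseteq P$ and a firm $i$ that envies it. Minimality implies that $|S|\le r_i$ and that $a_{ij}>0$ for all $j\in S$. Give $S$ to firm $i$ and return its old bundle to $P$.

Each step raises one firm's output and lowers none, so the procedure ends. No firm envies a proper subset of a bundle when that bundle is assigned, and this remains true afterwards. The final matching is therefore EFX, and $\widehat V_i(P)\le V_i(X_i)$ for all $i$.

Let $\alpha=\delta/(1+\delta)$ and pay each matched worker $\alpha M_j$. Every matched worker is valued by its employer at $\delta M_j$ or more, so
\[
x_i\ge(1-\alpha/\delta)V_i(X_i)=\alpha V_i(X_i)\ge\alpha\widehat V_i(P).
\]
In~\eqref{eq:test}, matched workers contribute nothing positive, and unmatched workers contribute at most $\alpha\widehat V_i(P)$ in total.
\end{proof}

\section{Extension II: equal capacities}

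The reserve-worker market uses very unequal capacities. Under EF1, some inequality is needed to reach the worst case, although equal capacities do not always restore the rate $\delta$. The wage schedule below follows the exponential prices used in primal--dual analyses of online allocation~\cite{BJN}.

\begin{proposition}[Equal capacities]\label{prop:equal}
If every capacity equals $r$ and $0<\delta\le\delta(A)$, round robin gives an EF1 matching with
\[
\alpha(X)\ge\delta\left(1-\Bigl(1+\frac1{r\delta}\Bigr)^{-r}\right).
\]
This bound exceeds $\delta/(1+\delta)$ for $r\ge2$ and tends to $\delta(1-e^{-1/\delta})$ as $r\to\infty$. Conversely, there is a market with two firms of capacity $r$ and $\delta(A)=1$ in which every EF1 matching has $\alpha(X)\le(8r+2)/(9r)$.
\end{proposition}
\begin{proof}
In each of $r$ rounds, the firms take turns hiring a most valuable remaining worker. A firm passes if it values none. A firm's choice in round $t$ is worth at least as much to it as any worker hired in round $t+1$, so the matching is EF1.

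Put $\lambda=1+1/(r\delta)$, $f_t=\delta(1-\lambda^{t-1-r})$, and $\alpha=f_1$. Pay $f_tM_j$ to a worker $j$ hired in round $t$. The employer keeps at least a $\lambda^{t-1-r}$ fraction of that worker's output. Assign unmatched workers to round $r+1$, where $f_{r+1}=0$.

Suppose $j$ belongs to round $t$ and $a_{ij}>0$. In every earlier round, firm $i$ hired a worker of value at least $a_{ij}$. Hence
\[
x_i\ge a_{ij}\sum_{u=1}^{t-1}\lambda^{u-1-r}=r(\alpha-f_t)a_{ij}\ge r(\alpha a_{ij}-y_j).
\]
A deviation uses at most $r$ workers, so~\eqref{eq:test} holds. For $r\ge2$ we have $\lambda^r>1+1/\delta$, which gives $\alpha>\delta/(1+\delta)$.

For the converse, take $r$ workers valued at $1$ by both firms, and $r$ workers valued at $1/2$ by firm~$1$ only. Then $\OPT=3r/2$. Let $B_1,B_2$ be the outputs of an EF1 matching in which firm~$1$ holds $z$ workers of the first kind. Capacity gives $B_1\le(r+z)/2$, supply gives $B_2\le r-z$, and EF1 gives $B_2-B_1\le1$. Therefore
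\[
3(B_1+B_2)=2(2B_1+B_2)+(B_2-B_1)\le4r+1.
\]
Lemma~\ref{lem:test} completes the proof.
\end{proof}

\section{Conclusion}

Under hiring capacities, a firm's output must cover competitive wages and also deter the firm from switching to unemployed workers. The first requirement contributes $1/\delta$ to the reciprocal of the core factor, and under $\beta$-EF1 the second contributes $\beta$. Their sum is the exact worst case across market sizes. Unless $\mathrm P=\mathrm{NP}$, it is also the limit of efficient approximation.

Three questions are not settled here. Outside the exact cases of Theorem~\ref{thm:finite}, we do not know whether $K_{m,r}=U$. The bounds for equal capacities do not meet. For $\beta$-approximate EFX with $\beta<1$, our results place the scale-free rate only between $\delta/(1+\delta)$ and $\delta/(1+\beta\delta)$.

\end{document}
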